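\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,hscale=0.8,vscale=0.75,centering]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ptwo}{\mathcal P_2(\mathbb R^d)}
\newcommand{\W}{\mathcal W_2}
\newcommand{\gap}{\mathcal E}
\newcommand{\dd}{\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Linear convergence of proximal descent by resampling]
{Linear convergence of Wasserstein proximal descent: a short proof by resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

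\begin{abstract}
Lascu, Majka, \v{S}i\v{s}ka and Szpruch proved that the proximal point,
prox-linear and proximal gradient schemes converge linearly for
entropy-regularized flat-convex functionals under a uniform logarithmic Sobolev
inequality (LSI). We give a short proof of their theorem. Its main obstacle, the
finiteness of the Fisher information along the iterates, is removed by testing
each step against one competitor: draw a fresh point from the reference measure,
and keep it if it is cheaper than the current one. This shows that the
log-density of the iterate is convex up to explicit terms, and it replaces metric
slopes and Wasserstein subdifferentials altogether. A single computation then
covers both linearized schemes. All three rates are at least as good as the
original ones, the range of step sizes for the prox-linear scheme is doubled, and
the proximal point scheme needs neither a log-concave reference measure nor a
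Wasserstein gradient.
\end{abstract}

\maketitle

\section{Introduction}
This note concerns the minimization problem
\begin{equation}\label{eq:problem}
\min_{\mu\in\Ptwo}F^\sigma(\mu),\qquad
F^\sigma(\mu)\coloneqq F(\mu)+\sigma\KL(\mu|\rho),
\end{equation}
where $\sigma>0$, $\rho$ is a reference probability measure and $F$ is
flat-convex, that is, convex along mixtures of measures. The standard example is
the loss of a two-layer neural network in the mean-field regime, which is in
general not convex along Wasserstein geodesics. Lascu, Majka, \v{S}i\v{s}ka and
Szpruch \cite[Theorem 3.4]{LMSS} showed that three methods based on the scheme of
Jordan, Kinderlehrer and Otto (JKO) \cite{JKO} nevertheless solve
\eqref{eq:problem} at a linear rate. Our purpose is to prove this in a simpler way.

\subsection{JKO-based stepping schemes}
Write $g_\mu\coloneqq\frac{\delta F}{\delta\mu}(\mu,\cdot)$ for the flat
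derivative of $F$, and fix a step size $\tau>0$. Each of the three methods has
the form
\begin{equation}\label{eq:step}
\mu^{n+1}=\argmin_{m\in\Ptwo}J(m),\qquad
J(m)\coloneqq G(m)+\sigma\KL(m|\rho)+\frac1{2\tau}\W^2(m,\nu),
\end{equation}
with the following choices of $G$ and $\nu$:
\begin{align}
&\text{proximal point:} && G=F, && \nu=\mu^n;\label{eq:pp}\\
&\text{prox-linear:} && G(m)=\textstyle\int g_{\mu^n}\,\dd m, && \nu=\mu^n;
\label{eq:pl}\\
&\text{proximal gradient:} && G=0, && \nu=(I_d-\tau\nabla g_{\mu^n})_\#\mu^n.
\label{eq:pg}
\end{align}

\subsection{Connection to the Wasserstein gradient flow}
Let $\Phi_\sigma[\mu]\propto e^{-g_\mu/\sigma}\rho$ be the proximal Gibbs
measure. Along its gradient flow, $F^\sigma$ decreases at speed
$\sigma^2I(\mu_t|\Phi_\sigma[\mu_t])$, where $I$ is the relative Fisher
information. Nitanda, Wu and Suzuki \cite{NWS} and Chizat \cite{Chizat} observed
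that flat convexity and an LSI bound this speed from below by a multiple of
$F^\sigma(\mu_t)-\inf F^\sigma$. This gives exponential convergence.

To repeat the argument in discrete time, one must know that the density of
$\mu^{n+1}$ can be differentiated. In \cite{LMSS} this is done by bounding the
metric slope of the relative entropy and invoking the characterization of its
subdifferential \cite[Theorem 10.4.9]{AGS}. The gradient is then identified using
\cite[Lemma 10.1.2]{AGS}, optimal transport maps and the Wasserstein
differentiability of $F$. We obtain both the regularity and the gradient by
differentiating $J$ along one mixture.

\subsection{Our contribution}
\begin{itemize}
\item In Theorem \ref{thm:optim} we prove the regularity of the iterates and
their optimality condition, for all three schemes at once. The proof uses
monotone convergence, Fubini's theorem, and the fact that a finite convex
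function is locally Lipschitz and differentiable almost everywhere.
\item In Theorem \ref{thm:conv} we deduce linear convergence, in a form that
contains \cite[Theorem 3.4]{LMSS}. The schemes \eqref{eq:pl} and \eqref{eq:pg}
share one proof: they differ only in the end of a segment at which
$\nabla g_{\mu^n}$ is evaluated.
\item In Theorem \ref{thm:exist} we obtain well-posedness of the schemes from the
same convexity inequality that drives the convergence.
\end{itemize}
The only substantial result quoted in these proofs is the convexity of relative
entropy along generalized geodesics, which \cite{LMSS} also quotes. It is not
used for \eqref{eq:pp}. For the other two schemes it affects only the constants
in the rate and in the bound on $\tau$ (Remark \ref{rem:nonconvex}).

\subsection{Related works}
We keep the strategy of \cite{LMSS}, which is to compare both the decrease of the
energy and the size of its gradient with the length of the step. This is a
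standard pattern in Euclidean optimization \cite{ABS}, and it is used on the
Wasserstein space also in \cite{Luu}. Lemma \ref{lem:gibbs} is the computation
behind the entropy sandwich of \cite{NWS,Chizat}. Interpolating with base $\nu$
in the proximal gradient scheme is an idea of Salim, Korba and Luise \cite{SKL},
and we test minimality along this interpolation as in
\cite[Theorem 4.1.2]{AGS}.

For the proximal point scheme, Zhu and Chen \cite{ZC} obtained the square of the
contraction factor of \cite{LMSS} under a Polyak--\L{}ojasiewicz inequality, by
differentiating the optimal value with respect to $\tau$. Dugar and Liang
\cite{DL} gave primal and dual proofs of that sharper rate for $F=0$. These
arguments need the identity \eqref{eq:fisher-pp}, or a dual form of it, as an
ingredient, and they do not treat \eqref{eq:pl} or \eqref{eq:pg} for nonlinear
$F$. We do not reprove the sharper rate.

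Statements like Theorem \ref{thm:optim} are known. On compact domains, Blanchet
and Carlier \cite[Section 3]{BC} showed that minimizers of a transport cost plus
an entropic energy are Cournot--Nash equilibria; see also
\cite[Section 8.3]{San}. Their equilibrium condition is our inequality
\eqref{eq:best}, and the idea of a best reply comes from that literature. They
derive it by first bounding the density above and below and then differentiating
the transport cost through Kantorovich potentials. On $\R^d$, with $G=0$ and
Gaussian $\rho$, the density is identified by duality in
\cite[Theorem 2.1]{GGK}. What we add is a direct proof on $\R^d$ that needs no
duality, no a priori bounds and no smoothness of $\rho$.

\section{Preliminaries and assumptions}
\subsection{Notation}
Let $\Ptwo$ be the set of Borel probability measures with finite second moment,
$\W$ the quadratic Wasserstein distance and $\lambda$ the Lebesgue measure.
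Throughout, $\rho\in\Ptwo$ is equivalent to $\lambda$, written
$\rho\sim\lambda$. Weak convergence is tested against bounded continuous
functions. For square-integrable random vectors we put
$\langle X,Y\rangle=\E[X\cdot Y]$ and $\|X\|=\langle X,X\rangle^{1/2}$. A pair
$(X,Y)$ with laws $\mu,\nu$ is \emph{optimal} if $\|X-Y\|=\W(\mu,\nu)$.

For a probability measure $\pi\sim\lambda$, let
\[
\KL(\mu|\pi)=\int\log\frac{\dd\mu}{\dd\pi}\,\dd\mu,\qquad
I(\mu|\pi)=\int\Big|\nabla\log\frac{\dd\mu}{\dd\pi}\Big|^2\dd\mu .
\]
Both are $+\infty$ unless $\mu\ll\pi$. As in \cite{LMSS}, $I$ is also $+\infty$
unless $\sqrt{\dd\mu/\dd\pi}$ has a weak gradient in $L^2(\pi)$. We only evaluate
$I$ when $\dd\mu/\dd\pi=e^\phi$ with $\phi$ locally Lipschitz. Then $e^{\phi/2}$
has the weak gradient $\frac12e^{\phi/2}\nabla\phi$, so
$I(\mu|\pi)=\int|\nabla\phi|^2\dd\mu$.

We call $G:\Ptwo\to\R$ \emph{flat differentiable} if for each $\mu$ there is a
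continuous function $\frac{\delta G}{\delta\mu}(\mu,\cdot)$ of at most quadratic
growth such that
\[
\lim_{\varepsilon\searrow0}
\frac{G(\mu+\varepsilon(m-\mu))-G(\mu)}{\varepsilon}
=\int\frac{\delta G}{\delta\mu}(\mu,\cdot)\,\dd(m-\mu)
\quad\text{for all }m\in\Ptwo.
\]
Every function in the class $\mathcal C^1$ of \cite{LMSS} has this property.

\begin{assumption}[Flat convexity]\label{ass:convex}
$F$ is flat differentiable and convex along mixtures.
\end{assumption}
Since difference quotients of a convex function are monotone, it follows that
\begin{equation}\label{eq:tangent}
F(m)\ge F(\mu)+\int g_\mu\,\dd(m-\mu)\quad\text{for all }\mu,m\in\Ptwo.
\end{equation}

\begin{assumption}[Uniform LSI]\label{ass:lsi}
There is $C>0$ such that, for every $\mu\in\Ptwo$, the constant
$Z(\mu)\coloneqq\int e^{-g_\mu/\sigma}\dd\rho$ is finite and
$\Phi_\sigma[\mu]\coloneqq Z(\mu)^{-1}e^{-g_\mu/\sigma}\rho$ satisfies
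\begin{equation}\label{eq:lsi}
\KL(\mu|\Phi_\sigma[\mu])\le\frac1{2C}I(\mu|\Phi_\sigma[\mu]).
\end{equation}
\end{assumption}

The next two assumptions concern only the schemes \eqref{eq:pl} and \eqref{eq:pg}.

\begin{assumption}[Log-concavity]\label{ass:logconcave}
$\rho\propto e^{-U}\lambda$ for a convex function $U:\R^d\to\R$.
\end{assumption}

\begin{assumption}[Lipschitz gradient]\label{ass:lip}
Each $g_\mu$ is differentiable, and there is $L>0$ such that, for all
$\mu,m\in\Ptwo$ and $x,y\in\R^d$,
\[
|\nabla g_\mu(x)-\nabla g_m(y)|\le L\big(|x-y|+\W(\mu,m)\big).
\]
\end{assumption}
The constants $C$ and $L$ are called $C_{\sigma,F,\rho}$ and $L_F'$ in
\cite{LMSS}.

\section{Main results}
The argument has three steps: each iterate exists, its log-density has an
explicit gradient, and the LSI turns this into a contraction.

\begin{theorem}[Existence and uniqueness of the iterates]\label{thm:exist}
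Let Assumptions \ref{ass:convex} and \ref{ass:lsi} hold, together with Assumption
\ref{ass:lip} in the case of \eqref{eq:pg}. For every $\tau>0$ and
$\mu^n\in\Ptwo$, each of the three schemes defines a unique $\mu^{n+1}$, and
$\KL(\mu^{n+1}|\rho)<\infty$.
\end{theorem}

The second result uses none of Assumptions \ref{ass:convex}--\ref{ass:lip}.

\begin{theorem}[Regularity and optimality condition]\label{thm:optim}
Let $G$ be flat differentiable, let $\nu\in\Ptwo$, and let $\mu$ minimize the
function $J$ in \eqref{eq:step}. Then $\mu\sim\lambda$, and
\[
\psi\coloneqq\frac{\delta G}{\delta\mu}(\mu,\cdot)
+\sigma\log\frac{\dd\mu}{\dd\rho}
\]
has a version for which $\tau\psi+\frac12|\cdot|^2$ is finite and convex on
$\R^d$. This version is locally Lipschitz, and every optimal pair $(X,Y)$ with
laws $\mu,\nu$ satisfies
\begin{equation}\label{eq:optim}
\nabla\psi(X)=\frac{Y-X}{\tau}\quad\text{almost surely.}
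\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{sec:step}. To state the convergence
result, put
\[
\gap(\mu)\coloneqq F^\sigma(\mu)-\inf_{\Ptwo}F^\sigma .
\]
The infimum is finite by Lemma \ref{lem:gibbs} and is attained by Corollary
\ref{cor:kl}.

\begin{theorem}[Linear convergence]\label{thm:conv}
Let Assumptions \ref{ass:convex} and \ref{ass:lsi} hold and let $\mu^0\in\Ptwo$.
Then $\gap(\mu^n)\le\kappa^{-n}\gap(\mu^0)$ for all $n\in\mathbb N$ in each of
the following cases.
\begin{enumerate}
\item For the proximal point scheme \eqref{eq:pp} and any $\tau>0$, with
\[
\kappa=1+\tau\sigma C.
\]
\item For the prox-linear scheme \eqref{eq:pl}, if Assumptions
\ref{ass:logconcave} and \ref{ass:lip} hold and $\tau<1/L$, with
\[
\kappa=1+\frac{2(1-\tau L)}{(1+\tau L)^2}\,\tau\sigma C.
\]
\item For the proximal gradient scheme \eqref{eq:pg}, if Assumptions
\ref{ass:logconcave} and \ref{ass:lip} hold and $\tau<1/L$, with
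\[
\kappa=1+\frac{2(1-\tau L)}{(1+2\tau L)^2}\,\tau\sigma C.
\]
\end{enumerate}
\end{theorem}

This implies \cite[Theorem 3.4]{LMSS}, whose hypotheses include ours in each
part. The rate in part (1) is the same as there. For the other two, put
$a=\tau L$. The inequality $(1+x)^2\le2(1+x^2)$ gives
\[
\frac{2(1-a)}{(1+a)^2}\ge\frac{1-2a}{1+a^2},\qquad
\frac{2(1-a)}{(1+2a)^2}\ge\frac{1-a}{1+4a^2}.
\]
The right-hand sides are the coefficients of $\tau\sigma C$ in \cite{LMSS}, where
they are obtained for $a<1/2$ and $a<1$, respectively.

\begin{corollary}[Convergence in $\KL$ and $\W^2$]\label{cor:kl}
Under Assumptions \ref{ass:convex} and \ref{ass:lsi}, $F^\sigma$ has a unique
minimizer $\mu_\sigma^*$, and $\mu_\sigma^*=\Phi_\sigma[\mu_\sigma^*]$. In each
case of Theorem \ref{thm:conv},
\[
\KL(\mu^n|\mu_\sigma^*)\le\frac1\sigma\kappa^{-n}\gap(\mu^0).
\]
If $\Phi_\sigma[\mu_\sigma^*]$ satisfies the LSI with constant $C$ for all test
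measures, as is used in \cite[Corollary 3.5]{LMSS}, then also
$\W^2(\mu^n,\mu_\sigma^*)\le\frac2{\sigma C}\kappa^{-n}\gap(\mu^0)$.
\end{corollary}

\section{Proof of Theorem \ref{thm:conv}}
We show that $\kappa\,\gap(\mu^{n+1})\le\gap(\mu^n)$. We may assume
$\KL(\mu^n|\rho)<\infty$, since otherwise the right-hand side is infinite. It
suffices to find $D\ge0$ and $\alpha,\beta>0$ such that
\begin{equation}\label{eq:two}
\gap(\mu^n)-\gap(\mu^{n+1})\ge\frac{\alpha D^2}{\tau},\qquad
\sigma^2I(\mu^{n+1}|\Phi_\sigma[\mu^{n+1}])\le\frac{\beta^2D^2}{\tau^2}.
\end{equation}
Indeed, Lemma \ref{lem:gibbs} and \eqref{eq:lsi} give
$2\sigma C\,\gap(\mu)\le\sigma^2I(\mu|\Phi_\sigma[\mu])$ for every $\mu$. Taking
$\mu=\mu^{n+1}$ and eliminating $D$, we obtain the claim with
\begin{equation}\label{eq:kappa}
\kappa=1+\frac{2\alpha}{\beta^2}\,\tau\sigma C.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:conv} (1)]
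Take $D=\W(\mu^{n+1},\mu^n)$. The inequality $J(\mu^{n+1})\le J(\mu^n)$ is the
first half of \eqref{eq:two}, with $\alpha=1/2$. Since $G=F$, the function $\psi$
of Theorem \ref{thm:optim} equals
$\sigma\log(\dd\mu^{n+1}/\dd\Phi_\sigma[\mu^{n+1}])$ up to a constant. Hence
\eqref{eq:optim} gives
\begin{equation}\label{eq:fisher-pp}
\sigma^2I(\mu^{n+1}|\Phi_\sigma[\mu^{n+1}])=\frac1{\tau^2}\W^2(\mu^{n+1},\mu^n),
\end{equation}
which is the second half, with $\beta=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv} (2) and (3)]
Write $g=g_{\mu^n}$. In both schemes $G(m)=\int\gamma\,\dd m$, where $\gamma=g$
for \eqref{eq:pl} and $\gamma=0$ for \eqref{eq:pg}.

\emph{Step 1. A segment from $\mu^n$ to $\mu^{n+1}$.}
Let $(X_1,Y)$ be an optimal pair with laws $\mu^{n+1},\nu$. We have
$\nu=T_\#\mu^n$, where $T=I_d$ for \eqref{eq:pl} and $T=I_d-\tau\nabla g$ for
\eqref{eq:pg}. As $\tau L<1$, the map $T$ is Lipschitz and is the gradient of a
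strongly convex function, so it is a bi-Lipschitz bijection of $\R^d$. Therefore
$\nu\ll\lambda$, the vector $X_0\coloneqq T^{-1}(Y)$ has law $\mu^n$, and
$(X_0,Y)$ is optimal. For $t\in[0,1]$ put
\[
\Delta=X_1-X_0,\qquad D=\|\Delta\|,\qquad X_t=X_0+t\Delta,\qquad
m_t=\operatorname{Law}(X_t).
\]
Let $j=1$ for \eqref{eq:pl} and $j=0$ for \eqref{eq:pg}, and set
$V=\nabla g(X_j)$. Substituting $Y=T(X_0)$, we find in both cases that
\begin{equation}\label{eq:V}
\nabla\gamma(X_1)+\frac{X_1-Y}{\tau}=V+\frac\Delta\tau .
\end{equation}
Since $\W(m_t,m_0)\le tD$, Assumption \ref{ass:lip} gives
\begin{equation}\label{eq:error}
\|\nabla g_{m_t}(X_t)-V\|\le L\big(|t-j|+t\big)D.
\end{equation}

\emph{Step 2. The Fisher information.}
With $\psi$ from Theorem \ref{thm:optim}, the function
$\sigma\log(\dd m_1/\dd\Phi_\sigma[m_1])$ equals $\psi-\gamma+g_{m_1}$ up to a
constant, so it is locally Lipschitz. By \eqref{eq:optim} and \eqref{eq:V}, its
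gradient at $X_1$ is $\nabla g_{m_1}(X_1)-V-\Delta/\tau$. Thus \eqref{eq:error}
at $t=1$ yields the second half of \eqref{eq:two}, with $\beta=1+(2-j)\tau L$.

\emph{Step 3. The decrease of the energy.}
For either value of $j$ we have $\int_0^1(|t-j|+t)\,\dd t=1$. Hence Lemma
\ref{lem:chain} and \eqref{eq:error} give
\begin{equation}\label{eq:F-step}
F(m_1)-F(m_0)=\int_0^1\langle\nabla g_{m_t}(X_t),\Delta\rangle\,\dd t
\le\langle V,\Delta\rangle+LD^2 .
\end{equation}
Now let $K(t)=\sigma\KL(m_t|\rho)$ and
$\theta(t)=\E\gamma(X_t)+\frac1{2\tau}\|X_t-Y\|^2$. Since $\nabla\gamma$ is
Lipschitz, $\theta$ is differentiable, with
$\theta'(t)=\langle\nabla\gamma(X_t)+(X_t-Y)/\tau,\Delta\rangle$. The minimality
of $m_1$ and Theorem \ref{thm:geodesic} give
\[
\theta(1)+K(1)=J(m_1)\le J(m_t)\le\theta(t)+K(t)\le\theta(t)+(1-t)K(0)+tK(1).
\]
Rearrange, divide by $1-t$ and let $t\nearrow1$. By \eqref{eq:V},
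\begin{equation}\label{eq:KL-step}
K(1)-K(0)\le-\theta'(1)=-\langle V,\Delta\rangle-\frac{D^2}{\tau}.
\end{equation}
The sum of \eqref{eq:F-step} and \eqref{eq:KL-step} is the first half of
\eqref{eq:two}, with $\alpha=1-\tau L$. Both rates now follow from
\eqref{eq:kappa}.
\end{proof}

\begin{remark}[The role of log-concavity]\label{rem:nonconvex}
Assumption \ref{ass:logconcave} and Theorem \ref{thm:geodesic} were used only for
\eqref{eq:KL-step}. Without them, $J(m_1)\le J(m_0)$ still gives
\[
K(1)-K(0)\le\theta(0)-\theta(1)\le-\theta'(1)+\frac{1+\tau L}{2\tau}D^2,
\]
because $\theta'$ is Lipschitz with constant $(L+1/\tau)D^2$. So \eqref{eq:two}
holds with $\alpha=(1-3\tau L)/2$ and the same $\beta$. For $\tau<1/(3L)$, both
schemes therefore converge linearly without log-concavity of $\rho$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:kl}]
Run \eqref{eq:pp} from $\rho$. The bound
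$\W^2(\mu^{n+1},\mu^n)\le2\tau\gap(\mu^n)$ decays geometrically, so these
iterates converge in $(\Ptwo,\W)$ to some $\mu_\sigma^*$. By the lower
semi-continuity in Lemma \ref{lem:gibbs}, $\gap(\mu_\sigma^*)=0$. Thus
$\mu_\sigma^*$ is a fixed point of \eqref{eq:pp}, and \eqref{eq:fisher-pp} and
\eqref{eq:lsi} give $\mu_\sigma^*=\Phi_\sigma[\mu_\sigma^*]$. Lemma
\ref{lem:gibbs} with $\mu=\mu_\sigma^*$ now shows that
$\sigma\KL(m|\mu_\sigma^*)\le\gap(m)$ for all $m\in\Ptwo$. This proves uniqueness
and, with Theorem \ref{thm:conv}, the first bound. The second follows from
Theorem \ref{thm:talagrand}.
\end{proof}

\section{Proofs of Theorems \ref{thm:exist} and \ref{thm:optim}}\label{sec:step}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
In each scheme $\nu\in\Ptwo$ and $J(\rho)<\infty$. Up to a constant,
$G+\sigma\KL(\cdot|\rho)$ equals $F^\sigma$,
$\sigma\KL(\cdot|\Phi_\sigma[\mu^n])$ or $\sigma\KL(\cdot|\rho)$. Each of these
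is bounded below and weakly lower semi-continuous on $\Ptwo$, the first by Lemma
\ref{lem:gibbs}. A minimizing sequence for $J$ therefore stays at bounded
distance from $\nu$, and so has bounded second moments. A subsequence converges
weakly to an element of $\Ptwo$, which minimizes $J$ by lower semi-continuity.
This minimizer has finite relative entropy, and it is unique because $J$ is
strictly convex where it is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optim}]
Since $J(\mu)\le J(\rho)<\infty$, we have $\KL(\mu|\rho)<\infty$. Fix a finite
Borel version $f$ of $\dd\mu/\dd\rho$, so that $\psi$ takes values in
$[-\infty,\infty)$. Let $(X,Y)$ be an optimal pair with laws $\mu,\nu$, and put
\[
c(x,y)=\psi(x)+\frac{|x-y|^2}{2\tau},\qquad h(r)=r\log r,\qquad h(0)=0.
\]
As $h$ is bounded below, $h(f)\in L^1(\rho)$, and so $c(X,Y)$ is integrable.

\emph{Step 1. Resampling does not lower the cost.}
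Let $\xi$ have law $\rho$ and be independent of $(X,Y)$. Define
\[
\tilde X=\begin{cases}\xi&\text{if }c(\xi,Y)<c(X,Y),\\
X&\text{otherwise.}\end{cases}
\]
The law $\tilde\mu$ of $\tilde X$ satisfies $\tilde\mu\le\mu+\rho$. Hence
$\tilde\mu\in\Ptwo$, its density $\tilde f$ with respect to $\rho$ is at most
$f+1$, and $h(\tilde f)\in L^1(\rho)$. For $\varepsilon\in(0,1)$ let
$\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\tilde\mu$. The same mixture of
the laws of $(X,Y)$ and $(\tilde X,Y)$ couples $\mu_\varepsilon$ with $\nu$.
Therefore $J(\mu)\le J(\mu_\varepsilon)$ implies
\[
0\le\frac{G(\mu_\varepsilon)-G(\mu)}{\varepsilon}
+\sigma\int\frac{h(f+\varepsilon(\tilde f-f))-h(f)}{\varepsilon}\,\dd\rho
+\frac{\|\tilde X-Y\|^2-\|X-Y\|^2}{2\tau}.
\]
By convexity of $h$, the integrand is at most $h(\tilde f)-h(f)\in L^1(\rho)$,
and as $\varepsilon\searrow0$ it decreases to $(\tilde f-f)(1+\log f)$. This
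limit is read as $0$ where $\tilde f=f=0$, and as $-\infty$ where
$\tilde f>f=0$. By monotone convergence and $\int(\tilde f-f)\,\dd\rho=0$, the
integral tends to $\E[\log f(\tilde X)-\log f(X)]\in[-\infty,\infty)$. Adding the
limits of the three terms gives
\[
0\le\E\big[c(\tilde X,Y)-c(X,Y)\big]=-\E\big[(c(X,Y)-c(\xi,Y))_+\big].
\]
Consequently
\begin{equation}\label{eq:best}
c(X,Y)\le c(\xi,Y)\quad\text{almost surely.}
\end{equation}

\emph{Step 2. Convexity.}
Put $u=\tau\psi+\frac12|\cdot|^2$ and $B=u(X)-X\cdot Y$, which is almost surely
finite. After expanding the squares, \eqref{eq:best} reads
$\xi\cdot Y+B\le u(\xi)$. Let $S\subset\R^{d+1}$ be the support of the law of
$(Y,B)$, and define the convex function
\[
\bar u(z)=\sup_{(y,b)\in S}\,(z\cdot y+b)\in(-\infty,\infty].
\]
By independence and Fubini's theorem, for almost every $z$ the closed set
$\{(y,b):z\cdot y+b\le u(z)\}$ contains $(Y,B)$ almost surely, and so contains
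$S$. Thus $\bar u\le u$ almost everywhere. This has two consequences. First,
$u>-\infty$ almost everywhere, so $\mu\sim\lambda$. Second, the convex set
$\{\bar u<\infty\}$ is dense, so it is all of $\R^d$. Hence $\bar u$ is locally
Lipschitz and differentiable almost everywhere.

Almost surely $(Y,B)\in S$, and then
\begin{equation}\label{eq:support}
\bar u(z)\ge u(X)+Y\cdot(z-X)\quad\text{for all }z\in\R^d.
\end{equation}
Taking $z=X$ gives $\bar u(X)\ge u(X)$ almost surely. Since $\mu\sim\lambda$, we
conclude that $\bar u=u$ almost everywhere, so $(\bar u-\frac12|\cdot|^2)/\tau$
is the required version of $\psi$. Being continuous, it does not depend on the
chosen pair. Finally, \eqref{eq:support} says that $Y$ is a subgradient of
$\bar u$ at $X$, where $\bar u$ is almost surely differentiable. So
$Y=\nabla\bar u(X)$, which is \eqref{eq:optim}.
\end{proof}

\section{Additional lemmas}
The two lemmas used above are direct consequences of \eqref{eq:tangent}.

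\begin{lemma}[Lower bounds by relative entropies; cf.\ \cite{NWS,Chizat}]
\label{lem:gibbs}
Let Assumptions \ref{ass:convex} and \ref{ass:lsi} hold, and put
$\ell(\mu)=F(\mu)-\int g_\mu\,\dd\mu-\sigma\log Z(\mu)$. For all
$\mu,m\in\Ptwo$,
\begin{equation}\label{eq:gibbs}
F^\sigma(m)\ge\ell(\mu)+\sigma\KL(m|\Phi_\sigma[\mu]),
\quad\text{with equality if }m=\mu.
\end{equation}
In particular, $F^\sigma$ is bounded below and weakly lower semi-continuous on
$\Ptwo$, and $\gap(\mu)\le\sigma\KL(\mu|\Phi_\sigma[\mu])$.
\end{lemma}
\begin{proof}
Since $g_\mu\in L^1(m)$, the definition of $\Phi_\sigma[\mu]$ gives the identity
\[
\int g_\mu\,\dd m+\sigma\KL(m|\rho)
=\sigma\KL(m|\Phi_\sigma[\mu])-\sigma\log Z(\mu)
\]
in $(-\infty,\infty]$. Adding $\sigma\KL(m|\rho)$ to \eqref{eq:tangent} therefore
proves \eqref{eq:gibbs}. It follows that $F^\sigma$ is the supremum over $\mu$ of
the weakly lower semi-continuous functions
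$\ell(\mu)+\sigma\KL(\cdot|\Phi_\sigma[\mu])$. It also follows that
$\inf F^\sigma\ge\ell(\mu)$, so
$\gap(\mu)\le F^\sigma(\mu)-\ell(\mu)=\sigma\KL(\mu|\Phi_\sigma[\mu])$.
\end{proof}

\begin{lemma}[Chain rule along a segment]\label{lem:chain}
Let Assumptions \ref{ass:convex} and \ref{ass:lip} hold. Let $X_0,\Delta$ be
square-integrable and let $m_t$ be the law of $X_t=X_0+t\Delta$. Then
$t\mapsto F(m_t)$ is continuously differentiable, with derivative
$\langle\nabla g_{m_t}(X_t),\Delta\rangle$.
\end{lemma}
\begin{proof}
Put $p(r,q)=\langle\nabla g_{m_r}(X_q),\Delta\rangle$. This function is
continuous, by Assumption \ref{ass:lip} and the bound
$\W(m_s,m_t)\le|t-s|\|\Delta\|$. Moreover
$\int g_{m_r}\,\dd(m_t-m_s)=\int_s^tp(r,q)\,\dd q$. Applying \eqref{eq:tangent}
at $m_s$ and at $m_t$ gives
\[
\int_s^tp(s,q)\,\dd q\le F(m_t)-F(m_s)\le\int_s^tp(t,q)\,\dd q .
\]
Divide by $t-s$ and let $s\to t$.
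\end{proof}

\appendix
\section{Optimal transport and relative entropy}
We list the results that were quoted. The following basic facts were used without
comment.
\begin{itemize}
\item Optimal pairs exist, $(\Ptwo,\W)$ is complete, convergence in $\W$ implies
weak convergence, and $\W^2(\cdot,\nu)$ is convex along mixtures and weakly lower
semi-continuous \cite[Chapters 4 and 6]{Villani}.
\item A square-integrable pair $(X,\nabla w(X))$ with $w$ convex and
differentiable is optimal \cite[Theorem 1.48]{San}.
\item $\KL(\cdot|\pi)$ is non-negative, vanishes only at $\pi$, is weakly lower
semi-continuous, and is strictly convex where it is finite
\cite[Section 1.4]{DE}.
\end{itemize}
The next theorem extends McCann's displacement convexity \cite{McCann}. It was
used once, for \eqref{eq:KL-step}.

\begin{theorem}[Convexity along generalized geodesics;
{\cite[Propositions 9.3.2 and 9.3.9]{AGS}}]\label{thm:geodesic}
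Let Assumption \ref{ass:logconcave} hold. Let $X_0,X_1,Y$ be square-integrable
with absolutely continuous laws, and suppose that $(X_0,Y)$ and $(X_1,Y)$ are
optimal. Then the law $m_t$ of $(1-t)X_0+tX_1$ satisfies
\[
\KL(m_t|\rho)\le(1-t)\KL(m_0|\rho)+t\KL(m_1|\rho),\qquad t\in[0,1].
\]
\end{theorem}

The last result was used only for the final assertion of Corollary \ref{cor:kl}.

\begin{theorem}[LSI implies Talagrand's inequality; \cite{OV,BGL}]
\label{thm:talagrand}
Let $\pi\in\Ptwo$ with $\pi\sim\lambda$. If $\KL(m|\pi)\le\frac1{2C}I(m|\pi)$ for
all probability measures $m$, then $\W^2(m,\pi)\le\frac2C\KL(m|\pi)$ for all
$m\in\Ptwo$.
\end{theorem}

\end{document}
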